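# Guillotine constraints: checking in O(n log log n) time and modelling with a nearly minimum number of binary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the recognition and the modelling of guillotine cutting patterns with $n$ rectangular items. We first sharpen the necessary and sufficient condition of Ben Messaoud, Chu and Espinouse: four integers per item decide, in constant time, whether a subpattern met during cutting can be cut along the left or bottom edge of one of its items. We then derive a deterministic checking algorithm that runs in $O(n\log\log n)$ time on a word RAM, provided that the edge coordinates are sorted or are one-word integers. It also finds the non-guillotine zones and a cutting plan with the fewest stages, trimming not counted. For unsorted real coordinates, the algebraic complexity of checking is $\Theta(n\log n)$. Finally, we describe all guillotine layouts in a strip, whose height is bounded by the sum of the item heights, with $\log_2 n!+O(n)$ binary variables and $O(n\log n)$ linear constraints. Every such description needs at least $\log_2 n!$ integer variables.

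*Keywords:* Cutting stock; Guillotine pattern; Range searching; Mixed integer programming

## 1. Introduction

Many machines used for glass, wood and metal can only cut a plate from one edge to the opposite edge. A layout of rectangular items that can be produced by such cuts is called a guillotine pattern. Two basic tasks arise: to decide whether a given layout has this property, and to impose the property in an optimization model.

Ben Messaoud, Chu and Espinouse [5] treated both. They proved that a pattern is a guillotine pattern exactly when, in each of $O(n^4)$ windows holding at least two items, the projections of these items on one of the axes have a disconnected union. From this they obtained an $O(n^2)$ checking algorithm and a model with $\Theta(n^4)$ binary variables and constraints.

Faster checking follows from work on common connected sets of two interval graphs [11]. Coulon and Raffinot [8] compute these sets in $O(n\log^2 n)$ time; see also Khan and Pittu [13] on guillotine separability. The case of intervals of equal length is the gene team problem for two chromosomes. There, Wang et al. [19] improved the $O(n\log^2 n)$ bound of Béal et al. [2] to $O(n\log d)$, where $d\le n$ is the number of teams. Removing the smaller part at each cut, and re-sorting the removed parts in batches, gives $O(n\log n)$ for arbitrary rectangles. We regard this as the bound to beat, and we know of no better worst-case bound even for sorted input.

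Our results are the following.

- The interval unions in the condition of [5] can be replaced by comparisons with four precomputed integers per item (Theorem 1).
- For sorted coordinates, or one-word integer coordinates, checking takes deterministic $O(n\log\log n)$ time on a word RAM. The algorithm also minimizes the number of stages (Theorem 2 and Corollary 1).
- Describing all guillotine layouts in a strip of height at most the sum of the item heights takes $\log_2 n!+\Theta(1)\cdot O(n)$ integer variables at most and $\log_2 n!$ at least. The upper bound is attained with $O(n\log n)$ constraints (Theorems 3 and 4).

The algorithm borrows the removal of small parts from the works above. Its recursion on polynomially smaller sets resembles the grid method of Alstrup et al. [1]. Range queries were recently used by van der Hoog et al. [17] to build quadtrees from sorted points in $O(n\sqrt{\log n})$ expected time. What we add is that the existence of a guillotine cut is itself a range query, and that long sequences of unbalanced cuts can be processed with few queries.

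Section 2 fixes the notation. Section 3 proves the characterization, Section 4 presents the algorithm, and Section 5 gives the model. Section 6 concludes.

## 2. Definitions and notations

Item $k\in N=\{1,\dots,n\}$ has width $w_k>0$, height $h_k>0$ and bottom-left corner $(\alpha_k,\beta_k)$. Items may overlap, in which case the pattern is not a guillotine pattern.

In Sections 2–4 the items are numbered so that $\alpha_1\le\dots\le\alpha_n$. We write $\pi(k)$ for the position of $k$ in a fixed nondecreasing ordering of the $\beta_k$. The windows of [5] are the sets
$$E(i_1,i_2,j_1,j_2)=\{k: i_1\le k\le i_2,\ j_1\le\pi(k)\le j_2\}.$$
The *bounds* of a nonempty set $S\subseteq N$ are $i_1=\min S$, $i_2=\max S$, $j_1=\min\pi(S)$ and $j_2=\max\pi(S)$.

**Definition 1.** Item $k$ *x-blocks* item $c$ if $k<c$ and $\alpha_k+w_k>\alpha_c$. A set $S$ has a *vertical split at* $c\in N$ if $i_1<c\le i_2$ and no item of $S$ x-blocks $c$. Its *parts* are $\{k\in S:k<c\}$ and $\{k\in S:k\ge c\}$.

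Symmetrically, $k$ *y-blocks* $c$ if $\pi(k)<\pi(c)$ and $\beta_k+h_k>\beta_c$. A set $S$ has a *horizontal split at* $c$ if $j_1<\pi(c)\le j_2$ and no item of $S$ y-blocks $c$. Its parts are defined by comparing $\pi(k)$ with $\pi(c)$.

A vertical split at $c$ is carried out by cutting along $x=\alpha_c$. Conversely, suppose that a vertical cut crosses no item of $S$ and leaves items on both sides. It then has the same parts as the split at the lowest-numbered item on its right. Hence splits describe all cuts that separate items, and **every split of $S$ can be taken at an item of $S$**. Cuts that only trim waste are ignored.

A set with no split is *inseparable*. Equivalently, the open projections of its items have a connected union on both axes. The maximal inseparable sets are called *zones*.

**Definition 2.** A *plan* is a binary tree with root $N$ in which the children of each internal node are the parts of one of its splits. A node of some plan is a *piece*. A plan is *complete* if its leaves are inseparable. The pattern is a *guillotine pattern* if some plan has only singletons as leaves.

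Each piece of a plan has a *cell* $I\times J$, a product of two integer intervals. The root has the cell $N\times N$. A vertical split at $c$ divides $I$ just before $c$, and a horizontal split at $c$ divides $J$ just before $\pi(c)$. A piece consists of the items $k$ with $(k,\pi(k))$ in its cell.

To count stages, fix a first direction $\delta$. Odd stages have direction $\delta$ and even stages have the other direction. The *stage* of a split is the least positive integer that has the direction of this split and is not smaller than the stage of the parent split, if there is one.

The *preferred direction* of a piece is that of the split which produced it, or $\delta$ for the root. A complete plan is *greedy* if every piece that has a split in its preferred direction is split in that direction.

## 3. Characterization of guillotine cutting patterns

We attach four *labels* to each item $c$:
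$$\begin{aligned}
a_c&=\max\big(\{0\}\cup\{\pi(k): k\text{ x-blocks }c,\ \pi(k)<\pi(c)\}\big),\\
b_c&=\min\big(\{n+1\}\cup\{\pi(k): k\text{ x-blocks }c,\ \pi(k)>\pi(c)\}\big),\\
a'_c&=\max\big(\{0\}\cup\{k: k\text{ y-blocks }c,\ k<c\}\big),\\
b'_c&=\min\big(\{n+1\}\cup\{k: k\text{ y-blocks }c,\ k>c\}\big).
\end{aligned}$$
Thus $a_c$ and $b_c$ record the nearest obstacles to extending the left edge of $c$ downwards and upwards. The labels are computed once, for the whole pattern. Given integers $i_1,i_2,j_1,j_2$, consider the conditions
$$i_1<c\le i_2,\qquad a_c<j_1,\qquad j_2<b_c, \tag{V}$$
$$j_1<\pi(c)\le j_2,\qquad a'_c<i_1,\qquad i_2<b'_c. \tag{H}$$

The next lemma explains why the labels never need updating.

**Lemma 1.** *Let $S$ be a piece with cell $I\times J$. If $S$ has a vertical split at $c\in S$, then $a_c<\min J$ and $\max J<b_c$. The symmetric statement holds for horizontal splits.*

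**Proof.** Suppose not. Since $\pi(c)\in J$, some item $k$ with $\pi(k)\in J$ x-blocks $c$. By Definition 1, $k\notin S$.

Let $T$ be the last ancestor of $S$ that contains $k$. The split of $T$ separates the point $(k,\pi(k))$ from $I\times J$. It cannot be horizontal, because $\pi(k)\in J$. So it is a vertical split at some $c'$, and $k<c'\le c$ because $k<c$. But then $\alpha_k+w_k>\alpha_c\ge\alpha_{c'}$. Thus $k\in T$ x-blocks $c'$, a contradiction. □

**Theorem 1.**

(a) *If an item $c$ satisfies (V) for the bounds of a set $S$, then $S$ has a vertical split at $c$. If $S$ is a piece and $c\in S$, the converse also holds. The same is true of (H) and horizontal splits.*

(b) *The following statements are equivalent:*

1. *The pattern is a guillotine pattern.*
2. *Whenever $1\le i_1<i_2\le n$, $1\le j_1<j_2\le n$ and $|E(i_1,i_2,j_1,j_2)|\ge2$, some item satisfies (V) or (H).*
3. *Every piece with at least two items contains an item that satisfies (V) or (H) for the bounds of that piece.*

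**Proof.** (a) Every item $k$ that x-blocks $c$ has $\pi(k)\le a_c$ or $\pi(k)\ge b_c$. Under (V), no such item lies in $S$, so $S$ has a vertical split at $c$. The converse follows from Lemma 1, since $j_1,j_2\in J$. The horizontal case is symmetric.

(b) Assume statement 1. Take a plan with singleton leaves in which each piece is split at one of its own items. Given a window as in statement 2, consider the deepest cell $I\times J$ containing $[i_1,i_2]\times[j_1,j_2]$. Its piece has at least two items and is therefore split, say vertically at $c$. Neither child cell contains the rectangle, so $i_1<c\le i_2$. Lemma 1 gives $a_c<\min J\le j_1$ and $j_2\le\max J<b_c$. Hence (V) holds.

Assume statement 2 and apply it to the bounds of a piece $S$ with $|S|\ge2$. By (a), $S$ has a split. This split can be taken at an item of $S$, and by (a) that item satisfies (V) or (H). This proves statement 3.

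Finally, under statement 3 every piece with at least two items has a split. Repeated splitting therefore ends with singletons. □

**Example 1.** Let items 1 to 4 be $[0,2]\times[0,1]$, $[0,1]\times[1,3]$, $[1,3]\times[2,3]$ and $[2,3]\times[0,2]$, with $\pi=(1,3,4,2)$. For the bounds $(1,4,1,4)$, the labels $a_2=a_3=1$ and $b_4=4$ exclude (V). The labels $a'_4=1$, $b'_2=4$ and $a'_3=2$ exclude (H). So this is not a guillotine pattern. In the smaller window $E(1,4,1,3)=\{1,2,4\}$, item 4 satisfies (V), which gives the cut $x=2$.

We also need two standard facts. The first shows that at most $n-1$ splits, chosen in any order, settle the question.

**Lemma 2.** *The leaves of every complete plan are the zones. For a fixed first direction, a greedy plan has the fewest stages among complete plans.*

**Proof.** If $S\subseteq T$, a split of $T$ either leaves $S$ in one part or is a split of $S$. An inseparable set therefore lies inside a leaf of every plan. Since the leaves of a complete plan are inseparable, they are exactly the zones.

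Let $\Gamma_\ell$ and $\Pi_\ell$ be the partitions obtained by making all splits of stage at most $\ell$ in a greedy plan and in another complete plan, respectively. We show by induction that $\Gamma_\ell$ refines $\Pi_\ell$. This is clear for $\ell=0$.

Let $\ell\ge1$ and $Q\in\Gamma_\ell$. Either $Q$ is a leaf, or its split has stage $\ell+1$ and its preferred direction is that of stage $\ell$. In both cases $Q$ has no split in the direction of stage $\ell$. By induction $Q$ lies in a member of $\Pi_{\ell-1}$, and the stage-$\ell$ splits of the other plan cannot divide it. Hence $Q$ lies in a member of $\Pi_\ell$.

Consequently, once $\Pi_\ell$ consists of the zones, so does $\Gamma_\ell$. □

## 4. An algorithm for guillotine pattern checking

We use a RAM with words of $\Omega(\log n)$ bits and the usual arithmetic. The input is *sorted* if the $2n$ numbers $\alpha_k,\alpha_k+w_k$ are listed in nondecreasing order, and likewise the numbers $\beta_k,\beta_k+h_k$. Coordinates are accessed only through constant-time comparisons.

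**Theorem 2.** *For sorted input and either first direction, a greedy plan can be computed deterministically in $O(n\log\log n)$ time and $O(n)$ space. Within these bounds one can find the zones, decide whether the pattern is a guillotine pattern and, if it is, find a plan with the fewest stages.*

The algorithm works in *rounds*. A round takes a piece of $m$ items and, in $O(m)$ time, splits it into zones and pieces of $O(m^{4/5})$ items. A round consists of *phases*, each of which takes $O(m^{4/5})$ time.

### 4.1. Labels and range queries

To compute $a_c$ and $b_c$, sweep through $c=1,\dots,n$ while maintaining
$$D_c=\{\pi(k): k\text{ x-blocks }c\}.$$
Start with $D_1=\emptyset$. To pass from $c-1$ to $c$, insert $\pi(c-1)$ and then delete every remaining $\pi(k)$ with $\alpha_k+w_k\le\alpha_c$. The deletions are read from the sorted list of right edges. The labels $a_c$ and $b_c$ are the predecessor and successor of $\pi(c)$ in $D_c\cup\{0,n+1\}$.

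A van Emde Boas tree [18] supports these operations on a universe of size $O(n)$ in $O(\log\log n)$ time each, using $O(n)$ space. The labels $a'_c,b'_c$ are obtained symmetrically. Counting sort then gives, in $O(n)$ time, six arrays of items sorted by $k,\pi(k),a_k,b_k,a'_k,b'_k$.

The rounds use a standard grid structure.

**Lemma 3.** *Let $m$ points of $\mathbb Z^3$ be given, with one sorted array for each coordinate. After $O(m)$ preprocessing, one can count the points in an axis-parallel box, and find one if there is any, in $O(m^{3/4})$ time. All $r$ points in the box can be listed in $O(m^{3/4}+r)$ time.*

**Proof.** Let $g=\lceil m^{1/4}\rceil$. Divide each array into at most $g$ blocks of at most $\lceil m/g\rceil$ consecutive entries. Put the points into at most $g^3$ buckets according to their three blocks, and store the size of each bucket.

Binary search converts a query box into a range of positions in each array. At most six blocks are partly covered by these ranges. Test their points individually, taking each point once. The other points in the box are exactly those in buckets whose three blocks are fully covered. Inspecting the six blocks and all buckets costs $O(m/g+g^3)=O(m^{3/4})$. □

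### 4.2. Description of a phase

Consider a round on a piece $S$ with $m>2^{16}$ items, given with its six sorted arrays. Put $s=\lceil m^{4/5}\rceil$. Apply Lemma 3 to the three families of points
$$(k,\pi(k),0),\qquad (k,a_k,b_k),\qquad (\pi(k),a'_k,b'_k)\qquad(k\in S).$$
Since $m^{3/4}\log m=O(s)$, a phase can afford $O(\log m)$ queries.

Pieces are stored by their cell and preferred direction, and their sizes are obtained by counting queries. A piece is *active* if it has more than $4s$ items and has not been declared a zone. As long as an active piece $P$ exists, we apply the following four steps to it.

**Step 1 (border).** Let $X^-$ and $X^+$ be the $2s$ items of $P$ with the smallest and with the largest indices. Define $Y^-$ and $Y^+$ in the same way using $\pi$. Since $|P|>4s$, we have $X^-\cap X^+=Y^-\cap Y^+=\emptyset$.

A *border split* of $Q\subseteq P$ is a vertical split at an item of $Q\cap(X^-\cup X^+)$, or a horizontal split at an item of $Q\cap(Y^-\cup Y^+)$. Its *outer part* is the left, right, lower or upper part, according as the split is made in $X^-$, $X^+$, $Y^-$ or $Y^+$. The outer part is contained in that set, so it has at most $2s$ items. The other part is the *remainder*.

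**Step 2 (trial).** Set $P_0=P$. Call an index $t$ *early* if $|P\setminus P_t|<s$. While $t$ is early and $P_t$ has a border split, make one tentatively, in the preferred direction if possible, and let $P_{t+1}$ be the remainder. Let $P_h$ be the last set obtained.

For every early $t$, record the bounds of $P_t$ and the directions in which it has a border split.

**Step 3 (inner splits).** For early $t$, say that $P_t$ has an *inner vertical split* if some $c\in S$ satisfies
$$\max X^-<c<\min X^+,\qquad a_c<j_1(P_t),\qquad j_2(P_t)<b_c. \tag{1}$$
Define inner horizontal splits symmetrically.

The *prescribed direction* of $P_t$ is its preferred direction if $P_t$ has a border or inner split in that direction. Failing that, it is the other direction if $P_t$ has a border or inner split in it. Otherwise it is undefined.

Let $t^*$ be the first early index, if any, at which $P_t$ has an inner split in its prescribed direction.

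**Step 4 (decision).** There are three outcomes.

- (i) If $t^*$ exists, keep only the first $t^*$ trial splits. Then make an inner split of $P_{t^*}$ in its prescribed direction.
- (ii) If $t^*$ does not exist and $h$ is not early, keep all trial splits.
- (iii) If $t^*$ does not exist and $h$ is early, keep all trial splits and declare $P_h$ a zone.

### 4.3. Correctness and complexity

**Lemma 4.** *All splits made in Step 4 obey the greedy rule. In outcome (i), both parts of the last split have more than $s$ items. In outcome (iii), $P_h$ is a zone.*

**Proof.** Every $P_t$ is a piece of some plan, so Theorem 1(a) applies to it. Let $t$ be early. Then each of $X^-,X^+,Y^-,Y^+$ has more than $s$ items in $P_t$.

It follows that (1) implies (V). An inner split is thus a genuine split, and both of its parts have more than $s$ items.

Conversely, any vertical split of $P_t$ can be taken at an item $c\in P_t$, and this item satisfies (V). Either $c\in X^-\cup X^+$, or $c$ satisfies (1). The horizontal case is symmetric. Hence $P_t$ has a split in a given direction if and only if it has a border or inner split in that direction. The prescribed direction is therefore the one required by the greedy rule, and it is undefined exactly when $P_t$ is inseparable.

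Suppose the trial split of $P_t$ is kept. Then $P_t$ has no inner split in its prescribed direction, so it has a border split in that direction. If this is the preferred direction, the trial used it. If not, $P_t$ has no split at all in the preferred direction, and the trial again used the prescribed one. The last split in outcome (i) obeys the rule by construction.

In outcome (iii), $P_h$ has no border split. If its prescribed direction were defined, it would have an inner split in that direction, and $t^*$ would exist. So $P_h$ is an inseparable piece, which is a zone by Lemma 2. □

**Lemma 5.** *A phase takes $O(s)$ time.*

**Proof.** *Step 1.* Each border set is found by binary search in a sorted array of $S$, using counting queries, followed by one listing query. We sort $X^-\cup X^+$ by each of $k,a_k,b_k$, and $Y^-\cup Y^+$ by each of $\pi(k),a'_k,b'_k$. The keys used are the positions in the arrays of $S$. They are at most $m\le s^2$, so radix sort takes $O(s)$ time.

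*Step 2.* Keep the surviving items of the four border sets in sorted doubly linked lists, with cross pointers between the occurrences of an item. For early $t$ all four lists are nonempty, and their extreme entries give the bounds of $P_t$.

Call $c\in X^-\cup X^+$ *ready* if $a_c<j_1(P_t)$ and $j_2(P_t)<b_c$. During the trial, $j_1$ never decreases and $j_2$ never increases, so a ready item stays ready. One pointer moving up the $a$-order and one moving down the $b$-order detect all newly ready items in $O(s)$ total time.

Keep the surviving ready items in a further linked list. By Theorem 1(a), the vertical border splits are exactly the splits at entries of this list other than $i_1(P_t)$. Looking at two entries therefore finds one if it exists. Horizontal border splits are handled in the same way.

An outer part is read from the end of a border list and removed from all lists in time proportional to its size. The outer parts have fewer than $3s$ items in total, and $h\le s$. So the trial costs $O(s)$.

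*Steps 3 and 4.* Testing (1), and finding a suitable $c$, takes one range query. Condition (1) does not require $c\in P_t$. Hence, once it holds for an index $t$, it holds for all later early indices. Binary search finds the first early index with an inner vertical split in $O(\log m)$ queries, and likewise for horizontal splits.

A scan of the recorded trial now gives the prescribed directions and $t^*$. Recording the retained splits and their cells takes $O(s)$ time. □

**Lemma 6.** *A round takes $O(m)$ time and space. It produces zones and pieces with at most $4s$ items, each with its six sorted arrays.*

**Proof.** We count the phases by outcome.

For outcome (i), consider the pieces of the round with more than $s$ items. They form a tree whose leaves are disjoint subsets of $S$, so it has fewer than $m/s$ leaves. Each phase with outcome (i) gives a different node with two children in this tree. There are thus fewer than $m/s$ such phases.

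A phase with outcome (ii) moves at least $s$ items into outer parts, which are never active in this round. A phase with outcome (iii) declares a zone with more than $3s$ items. Each of these outcomes therefore occurs at most $m/s$ times.

By Lemma 5, the at most $3m/s$ phases cost $O(m)$ in total. Outer parts are already listed explicitly. There are $O(m/s)$ other final pieces, and Lemma 3 lists them in $O(m)$ total time. Mark each item with its final piece. One pass through each array of $S$ then produces the sorted arrays of all final pieces. □

**Proof of Theorem 2.** Compute the labels. Apply a round to each piece that has more than $2^{16}$ items and has not been declared a zone, until none remains. Finish each smaller piece by the greedy rule, in constant time. By Lemma 4, the result is a greedy plan.

If an item passes from a round of size $m$ to a round of size $m'$, then $m'\le4s\le8m^{4/5}$. This can be written as
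$$m'/2^{15}\le(m/2^{15})^{4/5}.$$
Rounds are applied only while this ratio exceeds 2. Each item therefore takes part in $O(\log\log n)$ rounds, and Lemma 6 gives the time bound. Pieces awaiting treatment are disjoint, so the space is $O(n)$.

By Lemma 2, the leaves are the zones, and the pattern is a guillotine pattern exactly when they are all singletons. Running the algorithm for both first directions gives the fewest stages. □

**Corollary 1.** *The bounds of Theorem 2 hold for unsorted input if all edge coordinates are one-word integers. They also hold for computing the maximal common connected sets of two interval graphs given by sorted interval models. In particular, they hold for the gene teams of two chromosomes, each containing every gene once, with sorted positions.*

**Proof.** Han [12] sorts $n$ one-word integers deterministically in $O(n\log\log n)$ time and linear space. This gives the first statement.

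For two interval graphs, represent each vertex by the product of its two intervals. Replace endpoints by their ranks, breaking ties so that intersections are preserved when the intervals are made open. A set is then inseparable exactly when it is connected in both graphs. Gene teams are the case where all intervals have the length of the permitted gap. □

For unsorted real coordinates, sorting and Theorem 2 give $O(n\log n)$ time. This is optimal even if the items are known not to overlap.

**Proposition 1.** *An algebraic computation tree that checks every non-overlapping pattern of $n+3$ items has depth $\Omega(n\log n)$.*

**Proof.** Let $L=n+5/2$. Take the fixed items
$$A=[0,2]\times[0,1],\qquad B=[L-1,L]\times[0,2],\qquad C=[0,1]\times[1,3].$$
For $k=1,\dots,n$, add the item $[\xi_k,\xi_k+1]\times[2+(k-1)/n,\,2+k/n]$, where $1\le\xi_k\le L-1$. No two items overlap.

If the open intervals $(\xi_k,\xi_k+1)$ cover $[2,L-1]$, the whole pattern is inseparable. Otherwise, cut vertically at an uncovered point. On the left, remove $A$ by the cut $y=1$ and then $C$ by the cut $x=1$. Horizontal cuts separate everything else.

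The set of vectors $\xi$ giving a cover is nonempty and invariant under permutations of the coordinates. The segment $[2,L-1]$ has length $n-1/2$, so no such vector has two equal coordinates. The set therefore has at least $n!$ connected components. By Ben-Or [6], deciding membership in a subset of $\mathbb R^n$ with $K$ components needs depth $\Omega(\log K)-O(n)$. □

## 5. Mixed integer programming formulation of guillotine constraints

As in [5], we consider items of fixed orientation and a strip of width $W\ge\max_k w_k$. Let $n\ge2$ and $\overline H=\sum_k h_k$. The item numbering is now arbitrary. Let $\mathcal G$ be the set of $(\alpha,\beta,H)$ such that $(\alpha,\beta)$ is a guillotine pattern and
$$0\le\alpha_k\le W-w_k,\qquad 0\le\beta_k\le H-h_k,\qquad H\le\overline H\qquad\forall k. \tag{2}$$

A *formulation of $\mathcal G$* is a system of linear constraints in $(\alpha,\beta,H)$ and auxiliary variables, with some variables required to be integers, whose solutions project exactly onto $\mathcal G$. Minimizing $H$ gives strip packing, and fixing $H$ gives packing on one sheet.

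### 5.1. Existing models

The model of [5] has about $3n^4/4$ binary variables and $2n^4$ constraints. Furini et al. [9] and Becker et al. [4] give stronger models whose size is pseudo-polynomial in the sheet dimensions. Martin et al. [15] build patterns from the bottom up by joining rectangles. We know of no earlier model with $o(n^2)$ variables for $n$ items of arbitrary dimensions.

We also use the familiar tree representation of a pattern. To avoid quadratically many assignment variables, we rely on two published results.

- **Permutation networks** (Waksman's construction, for arbitrary $n$ [3]). There is an acyclic network with $n$ inputs, $n$ outputs and $\sum_{i=1}^n\lceil\log_2 i\rceil$ switches that realizes every permutation. Each switch passes its two inputs either straight or exchanged.
- **Universal graphs** (Bhatt et al. [7]). There is a constant $\Delta$ with the following property. For every $q$, some graph with $q$ vertices and maximum degree at most $\Delta$ contains, as a subgraph, every $q$-vertex tree of maximum degree at most 3.

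The use of a network follows Goemans [10], who described the permutahedron by a sorting network. Cycles are excluded by the potentials of Miller, Tucker and Zemlin [16].

### 5.2. A new model

Let $M=\max(W,\overline H)$. A *box* is a vector in $[0,M]^4$ whose entries are called left, bottom, right and top. Item $k$ has the box $(\alpha_k,\beta_k,\alpha_k+w_k,\beta_k+h_k)$.

We state some constraints as implications. If $z$ is an affine expression with values in $\{0,1\}$ and $f,f'\in[0,M]$, then "$z=1\Rightarrow f\le f'$" stands for $f\le f'+M(1-z)$. An equality of boxes stands for eight such inequalities.

First, send the item boxes through the permutation network. Each switch has one binary variable and two output boxes. The outputs equal the inputs, straight or exchanged according to the variable. The final outputs $Z_1,\dots,Z_n$ can thus be the item boxes in any order, and nothing else.

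Next, let $U$ be a universal graph on $\{1,\dots,n-1\}$. Its vertices represent the splits. Each vertex $v$ has two *slots* $(v,1)$ and $(v,2)$ for the two parts. The binary variables are:

- $\lambda_{v,e,u}$, for $e\in\{1,2\}$ and $u$ adjacent to $v$, equal to 1 if split $u$ occupies slot $(v,e)$;
- $\rho_v$, equal to 1 if $v$ is the root;
- $o_v$, equal to 1 if split $v$ is vertical.

Write $\mu_{v,e}=\sum_u\lambda_{v,e,u}$. The continuous variables are potentials $\tau_v\in[0,n]$ and boxes $B_v$, $B_{v,e}$ and $L_{v,e}$. The box $B_{v,e}$ will enclose the items below slot $(v,e)$, and $L_{v,e}$ will be the last of these items.

The model consists of (2), the network, and the following constraints for all admissible indices:
$$\sum_v\rho_v=1,\qquad \rho_u+\sum_{v,e}\lambda_{v,e,u}=1,\qquad \mu_{v,e}\le1, \tag{3}$$
$$\tau_u+1\le\tau_v+(n+1)(1-\lambda_{v,e,u}), \tag{4}$$
$$\lambda_{v,e,u}=1\ \Rightarrow\ B_{v,e}=B_u\ \text{ and }\ L_{v,e}=L_{u,2}, \tag{5}$$
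$$\mu_{v,e}=0\ \Rightarrow\ B_{v,e}=L_{v,e}, \tag{6}$$
$$L_{v,1}=Z_v,\qquad \rho_v=1\ \Rightarrow\ L_{v,2}=Z_n, \tag{7}$$
$$B_{v,e}\subseteq B_v, \tag{8}$$
$$o_v=1\ \Rightarrow\ \mathrm{right}(B_{v,1})\le\mathrm{left}(B_{v,2}), \tag{9}$$
$$o_v=0\ \Rightarrow\ \mathrm{top}(B_{v,1})\le\mathrm{bottom}(B_{v,2}). \tag{10}$$
Here (8) abbreviates the four comparisons between corresponding sides.

**Theorem 3.** *This model is a formulation of $\mathcal G$. It has $\log_2 n!+O(n)$ binary variables, and $O(n\log n)$ continuous variables, constraints and nonzero coefficients.*

**Proof.** The network has at most $\log_2 n!+n$ switches, each contributing one binary variable and $O(1)$ other variables and coefficients. Since $U$ has bounded degree, the rest of the model has size $O(n)$.

We use the following fact about an ordered binary tree in which every internal node has two children. Each leaf except the last is the last leaf of the first subtree of exactly one internal node. That node is the lowest common ancestor of the leaf and the next leaf.

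Consider a feasible solution. By (3), there is one root, every other vertex has one parent, and each slot holds at most one vertex. By (4), there is no cycle. We thus have a binary tree on $n-1$ vertices with $n$ empty slots. In each empty slot $(v,e)$, put a leaf carrying the box $L_{v,e}$.

By (5) and induction, every $L_{v,e}$ is the box of the last leaf below its slot. By (7) and the fact above, the leaves carry $Z_1,\dots,Z_n$, one each. So they carry exactly the items.

By (5), (6), (8) and induction, $B_{v,e}$ encloses all items below slot $(v,e)$. Constraint (9) or (10) then supplies a cut separating the two subtrees of $v$ without crossing any of their items. The tree is a plan with singleton leaves, so $(\alpha,\beta,H)\in\mathcal G$.

Conversely, take a point of $\mathcal G$ and a plan with singleton leaves, listing the left or lower part of each split first. Its internal nodes form a tree on $n-1$ vertices of maximum degree at most 3. Embed this tree in $U$, and set $\lambda,\rho,o$ accordingly. Let $\tau_v$ be the height of $v$ in the tree. Let the $B$ variables be the bounding boxes of the corresponding pieces, and let the $L$ variables be the boxes of their last leaves.

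By the same fact, (7) defines an ordering $Z_1,\dots,Z_n$ of the items. The network can realize this ordering, and all constraints hold. □

### 5.3. A lower bound on the number of integer variables

The next proof uses the midpoint argument of Lubin et al. [14].

**Theorem 4.** *For all positive item dimensions and all $W\ge\max_k w_k$, every formulation of $\mathcal G$ has at least $\log_2 n!$ integer variables, however many constraints and continuous variables it uses.*

**Proof.** Set $\alpha=0$ and $H=\overline H$, and stack the items in each of the $n!$ possible orders. This gives $n!$ distinct points of $\mathcal G$. Extend each of them to a solution of the formulation.

Suppose there are $p$ integer variables, with $2^p<n!$. Two of these solutions then have the same parity in every integer variable, so their midpoint is also a solution. Its projection lies in $\mathcal G$ and has $\alpha=0$ and $H=\overline H$. Its items do not overlap, so their vertical projections tile $[0,\overline H]$.

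For every such tiling, integrating $y^2$ over $[0,\overline H]$ gives
$$\sum_k h_k\Big(\beta_k+\frac{h_k}{2}\Big)^2=\frac{\overline H^3}{3}-\sum_k\frac{h_k^3}{12}.$$
The left side is strictly convex in $\beta$. It cannot take the same value at two distinct points and at their midpoint. This is a contradiction. □

The number of binary variables in Theorem 3 is therefore optimal up to an additive $O(n)$, and the number of nonzero coefficients is optimal up to a constant factor. The lower bound concerns models that represent every layout in $\mathcal G$. It does not cover models that preserve only the optimal value.

## 6. Conclusion

Four fixed labels per item determine all the guillotine cuts that become available while a pattern is taken apart. This gives a checking algorithm running in $O(n\log\log n)$ time for sorted or one-word integer coordinates, which also finds the zones and minimizes the number of stages. We have also determined, up to an additive $O(n)$, the number of integer variables needed to describe all guillotine layouts in a strip of height at most $\overline H$.

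These results are asymptotic, and we report no computational experiments. The constants have not been optimized, and we make no claim about the strength of the linear relaxation. It remains open whether sorted patterns can be checked in linear time, and whether the $O(n\log\log n)$ bound extends to three dimensions.
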